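\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{claim}{Claim}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Budget-Free Logarithmic Regret for Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the repeated allocation of a budget $Q$ to $K$ resources, each of which accepts $0,1,\dots,N-1$ units and has an arbitrary unknown reward curve. The known logarithmic regret bounds for the CUCB-DRA algorithm of Zuo and Joe-Wong exceed those of $K$ separate bandits by a factor of $Q$ or $K$. For general combinatorial semi-bandits with correlated rewards, the factor $K$ is unavoidable. We ask whether a budget constraint can actually produce it. We prove that, when the optimal allocation is unique, it can produce only a logarithm. For every budget and under arbitrary correlations, the $\ln T$ term in the finite-time regret of CUCB-DRA is $O(KN\ln(\min\{K,N\})\ln T/\Delta_{\min})$. This is tight for the algorithm, and no consistent algorithm can improve on it by more than the factor $\ln\min\{K,N\}$. The reason is arithmetic: the proof rests on an equal-sums lemma for sets of integers, and the factor $K$ returns if the $N$ levels are unevenly spaced.
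\end{abstract}

\section{Introduction}\label{sec:intro}

Servers that share out processor time and base stations that share out spectrum must often divide a budget before they know what each recipient will make of it. Zuo and Joe-Wong~\cite{zuo} model this task as a combinatorial multi-armed bandit. There are $K$ resources and $N$ budget levels, each pair of a resource and a level is a base arm, and the levels chosen in a round must add up to at most $Q$. Nothing is assumed about the shape of the reward curves. Their regret bound for the resulting algorithm, CUCB-DRA, has leading term $O(Q\cdot KN\ln T/\Delta_{\min})$, where $T$ is the number of rounds and $\Delta_{\min}$ is the smallest positive reward gap. The general analysis of CUCB~\cite{kveton15,wang17} gives $K$ in place of $Q$.

Without the budget constraint there would be $K$ separate bandits, with total regret $O(KN\ln T/\Delta_{\min})$. The extra factor is therefore the price of coupling the resources. It accounts for mistakes that change many resources at once and lose very little on each. Such mistakes do occur, because without concavity there need not be any improving transfer between two resources. In this paper, we ask how many of them a single budget constraint can support, and hence what the price of coupling really is.

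We determine this price for CUCB-DRA, up to a universal constant, on instances with a unique optimal allocation. Sort the arms of each resource by increasing gap. We show that, for the $j$-th arm, the factor $K$ can be replaced by
\[
O\big(\min\{K,\,N/j\}\big).
\]
This holds for every budget, every horizon and every joint distribution of the rewards. Averaging over $j$ gives a price of $O(\ln\min\{K,N\})$. We then give instances on which CUCB-DRA pays this price, and on which every consistent algorithm has regret $\Omega(KN\ln T/\Delta_{\min})$. Finally, we show that the result depends on the levels being consecutive integers.

The idea of the proof is that an allocation which changes many resources, each with many good alternatives, can be rebalanced so that it spends exactly the same budget and earns more. We find the rebalancing by an argument from additive combinatorics. Linear programming duality then turns it into a bound on the exploration of the algorithm.

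Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds, and Section~\ref{sec:conclusion} lists open questions. All proofs are in the Appendix.

\section{Related Work}\label{sec:related}

Online resource allocation has been studied for linear~\cite{lattimore15}, censored~\cite{verma} and concave~\cite{fontaine} rewards. We use the model and the algorithm of~\cite{zuo}, which allow general rewards and build on CUCB~\cite{chen16}. With $d$ base arms and actions of size $m$, CUCB has regret $O(dm\ln T/\Delta_{\min})$~\cite{kveton15,wang17}. Here $d=KN$ and $m=K$. The bound is unimprovable for general action sets with correlated rewards~\cite{kveton15}. The factor $m$ disappears for matroids~\cite{kveton14}, which corresponds to the case $N=2$ of our problem.

Other algorithms reduce the factor $m$ by exploiting independence or weak correlation of the rewards~\cite{combes15,degenne,perrault,zhang24}. Their finite-time bounds contain further terms in $1/\Delta_{\min}$ with larger powers of $d$ or $m$. For example, the bound of~\cite{zhang24} is of order $(d\ln m\ln T+d^2m\ln m\ln\ln T)/\Delta_{\min}$, plus a polynomial in $m$, $d$ and $1/\Delta_{\min}$. For resource allocation, our leading term is of no larger order, our only other term is $O(K^2N)$, and we need no independence. For independent rewards from a known parametric family, asymptotically optimal algorithms exist~\cite{combes17}, and we claim no improvement on them as $T\to\infty$.

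Our proof is related to proximity results for knapsack problems. A pigeonhole argument shows that exchanges of $O(N)$ items suffice when weights are less than $N$~\cite{eisenbrand,polak}, and Pawlewicz~\cite{pawlewicz} uses this for multiple-choice knapsack, which is our offline problem. The size of exchanges also governs the pure exploration bounds of~\cite{chen14}. However, size alone assigns the same factor $\min\{K,N\}$ to every arm. Chen, Lian, Mao and Zhang~\cite{clmz}, Bringmann~\cite{bringmann} and Jin~\cite{jin} obtain finer proximity results for 0--1 and bounded knapsack from the principle that many distinct weights force equal subset sums. Our Lemma~\ref{lem:exchange} is a version of this principle in which at most one element may be taken from each set, and it loses no logarithmic factor. It can also be read as an integer analogue of the Kemperman--Scherk theorem~\cite{kemperman}. Its proof adapts the multi-step expansion argument of Gunby, He, Narayanan and Spiro for antichain codes~\cite{gunby}. The last step of our regret analysis is a self-bounding argument in the spirit of~\cite{zimmert}.

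\section{Problem Formulation}\label{sec:model}

We write $[s]=\{1,\dots,s\}$, and $v(A)=\sum_{e\in A}v_e$ for a vector $v$ and a set $A$ of indices. Throughout, $K\ge2$, $N\ge2$ and $n=N-1$, and the budget $Q\ge n$ is an integer.

\subsection{Offline Setting}

An allocation is a vector $\bm a\in\{0,\dots,n\}^K$ with $\sum_k a_k\le Q$. At level $a$, resource $k$ yields the reward $f_k(a,X_k)\in[0,1]$, where $X_k$ is random. Let $\mu_{k,a}=\E[f_k(a,X_k)]$. The offline problem is to maximize $\sum_k\mu_{k,a_k}$, which dynamic programming does exactly in time $O(KNQ)$. We assume that \emph{the maximizer $\bm a^*$ is unique}. This holds for all mean vectors outside a finite union of hyperplanes.

The gap of an allocation is $\Delta_{\bm a}=\sum_k(\mu_{k,a_k^*}-\mu_{k,a_k})$. Let $\Delta_{\min}$ and $\Delta_{\max}\le K$ be the smallest positive gap and the largest gap. The set of base arms is $S=[K]\times\{0,\dots,n\}$, and $E=\{(k,a)\in S: a\ne a_k^*\}$ is the set of suboptimal arms. The gap of $e=(k,a)\in E$ is
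\[
\Delta_e=\min\{\Delta_{\bm a}: a_k=a\}>0 .
\]
We list the gaps of the $n$ suboptimal arms of resource $k$ as $\Delta_k^{(1)}\le\dots\le\Delta_k^{(n)}$.

\subsection{Online Setting}

In round $t$, the learner chooses an allocation $\bm a_t$ and observes $f_k(a_{k,t},X_{k,t})$ for every $k$. The vectors $(X_{1,t},\dots,X_{K,t})$ are i.i.d.\ over $t$. Unlike~\cite{zuo}, we allow arbitrary dependence between their coordinates. The learner knows neither their distribution nor the functions $f_k$. Its regret is
\[
\Reg(T)=\E\Big[\sum_{t=1}^T\Delta_{\bm a_t}\Big].
\]
We denote by $T_{e,t}$ the number of plays of arm $e$ in the first $t$ rounds, and by $\hat\mu_{e,t}$ the average reward of those plays.

\section{A Budget-Free Regret Bound}\label{sec:upper}

Alg.~\ref{alg} restates CUCB-DRA with an exact offline oracle. An unplayed arm has an infinite index, which we take to mean that the oracle includes some unplayed arm as long as one exists.

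\begin{algorithm}[h]
\caption{CUCB-DRA~\cite{zuo} with an exact oracle}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,2,3,\dots$}
\STATE For $e\in S$, set $\rho_{e,t}=\sqrt{3\ln t/(2T_{e,t-1})}$ and $\bar\mu_{e,t}=\hat\mu_{e,t-1}+\rho_{e,t}$.
\STATE Play an allocation $\bm a_t$ whose $K$ arms have the largest sum of indices $\bar\mu_{e,t}$.
\STATE Update the counts and averages of these arms.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $C_0=7\cdot10^4$. On every instance with a unique optimal allocation, and for every $T$, CUCB-DRA satisfies
\begin{enumerate}
\item the arm-wise bound
\begin{equation}\label{eq:main}
\Reg(T)\le\sum_{k=1}^K\sum_{j=1}^{n}\frac{48\min\{K,\,C_0n/j\}\ln T}{\Delta_k^{(j)}}+\Big(1+\frac{\pi^2}{3}\Big)KN\Delta_{\max};
\end{equation}
\item and consequently
\begin{equation}\label{eq:cor}
\Reg(T)=O\Big(\frac{KN\ln(\min\{K,N\})\ln T}{\Delta_{\min}}+KN\Delta_{\max}\Big).
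\end{equation}
\end{enumerate}
\end{theorem}

We have not optimized $C_0$. Replacing the minimum in Eq.~\eqref{eq:main} by $K$ recovers the known leading term with its constant $48$. The shape of the coefficients is plausible when $Q=n$, since an allocation contains at most $Q/j$ arms of level $j$ or more. That count says nothing when $Q$ is of order $KN$. The theorem shows that the same coefficients are valid for every budget.

The proof uses three lemmas. The first concerns only integers.

\begin{lemma}[Equal Sums]\label{lem:exchange}
Let $P_1,\dots,P_m$ be nonempty subsets of $[s]$, and let $z_1,\dots,z_l\in[s]$. Suppose that
\[
\sum_i|P_i|\ge7s\qquad\text{and}\qquad\sum_jz_j\ge\sum_i\max P_i .
\]
Then there are nonempty sets $I\subseteq[m]$ and $J\subseteq[l]$, and elements $p_i\in P_i$, such that $\sum_{i\in I}p_i=\sum_{j\in J}z_j$.
\end{lemma}

For the other two, we describe an allocation by how it differs from $\bm a^*$. An arm $e=(k,a)\in E$ has \emph{step} $d_e=a-a_k^*$ and \emph{true cost} $c^0_e=\mu_{k,a_k^*}-\mu_{k,a}$, which may be negative. Let $\xi=Q-\sum_ka_k^*\ge0$. A \emph{deviation} is a nonempty set $D\subseteq E$ that has at most one arm per resource and satisfies $d(D)\le\xi$. Deviations correspond one-to-one to suboptimal allocations, and $c^0(D)$ is the gap of the allocation.

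Put $\gamma(D)=\max_{e\in D}\Delta_e$. We call $c\in\mathbb R^E$ \emph{admissible} if $c(D)\ge\gamma(D)$ for every deviation $D$, and we call $D$ \emph{tight} for $c$ if equality holds. The true cost $c^0$ is admissible.

\begin{lemma}[Ranking]\label{lem:rank}
For every admissible $c$ there is a map $\rk:E\to[n]$, bijective on the suboptimal arms of each resource, such that every tight deviation $D$ satisfies $\sum_{e\in D}\rk(e)\le C_0n$.
\end{lemma}

The algorithm also plays deviations that are not tight. Duality extends the bound to all of them.

\begin{lemma}[Self-Bounding]\label{lem:self}
Let $H=\sum_{k}\sum_{j}\min\{K,C_0n/j\}/\Delta_k^{(j)}$. If $x\in\mathbb R^E$ is a nonnegative combination of indicator vectors of deviations, then
\[
\Big(\sum_{e\in E}\sqrt{x_e}\Big)^2\le 2H\sum_{e\in E}c^0_ex_e .
\]
\end{lemma}

\section{Matching Lower Bounds}\label{sec:lower}

In this section, we use \emph{Bernoulli instances}, in which $f_k(a,X_k)=\one\{X_k\le\mu_{k,a}\}$ and the $X_k$ are independent and uniform on $[0,1]$. An algorithm is \emph{consistent} if its regret is $o(T^\epsilon)$ for every $\epsilon>0$ on every Bernoulli instance. For $r\in[n]$, let $\Psi_r=\sum_{j=1}^r\min\{K,n/j\}$.

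\begin{theorem}\label{thm:lower}
Let $n\le Q\le Kn/2$, $r\in[n]$ and $0<\Delta\le1/(16n)$. There is a Bernoulli instance with a unique optimal allocation and $\Delta_{\min}=\Delta$, in which at most $Kr$ arms of $E$ have gap $\Delta$ and the others have gap at least $1/(4n)$, such that
\begin{enumerate}
\item CUCB-DRA has $\displaystyle\liminf_{T\to\infty}\frac{\Reg(T)}{\ln T}\ge\frac{K\Psi_r}{288\,\Delta}$;
\item if $r=n$, every consistent algorithm has $\displaystyle\liminf_{T\to\infty}\frac{\Reg(T)}{\ln T}\ge\frac{KN}{222\,\Delta}$.
\end{enumerate}
\end{theorem}

Any $Kr$ arms of gap $\Delta$ contribute at most $48C_0K\Psi_r\ln T/\Delta$ to Eq.~\eqref{eq:main}. Hence the first part shows that every partial sum of the coefficients in Theorem~\ref{thm:upper} has the right order. Comparison with $\int\min\{K,n/u\}\,du$, together with $\Psi_n\ge n$, gives
\begin{equation}\label{eq:psi}
\tfrac n2\big(1+\ln\min\{K,n\}\big)\le\Psi_n\le n\big(1+\ln\min\{K,n\}\big).
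\end{equation}
Thus, for every budget $n\le Q\le Kn/2$, CUCB-DRA satisfies
\[
\sup\ \Delta_{\min}\cdot\limsup_{T\to\infty}\frac{\Reg(T)}{\ln T}=\Theta\big(KN\ln\min\{K,N\}\big),
\]
where the supremum is over instances with a unique optimal allocation.

The bounds of~\cite{zuo} depend on the set of levels only through its size. Our last result shows that Theorem~\ref{thm:upper} cannot be extended in that way.

\begin{theorem}\label{thm:uneven}
Let $r\ge1$ and $Q=(K-1)r$, and replace the levels $\{0,\dots,n\}$ by the set $\{0,\dots,r\}\cup\{(K-1)i: i\in[r]\}$, which has at most $2r+1$ elements. For every sufficiently small $\Delta>0$, there is a Bernoulli instance with a unique optimal allocation and $\Delta_{\min}=\Delta$ on which CUCB-DRA has
\[
\liminf_{T\to\infty}\frac{\Reg(T)}{\ln T}\ge\frac{3r(K-1)^2}{32\,\Delta}.
\]
\end{theorem}

\section{Conclusion and Future Work}\label{sec:conclusion}

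We have shown that a shared integer budget raises the worst-case logarithmic regret of CUCB-DRA by a factor of $\Theta(\ln\min\{K,N\})$, where earlier analyses allowed a factor of $K$ or $Q$. The algorithm is therefore close to optimal as it stands, even for correlated resources and rewards that are neither concave nor monotone.

Several questions remain. Our proof measures all steps from a single optimum, and we do not know whether Eq.~\eqref{eq:cor} holds when several allocations are optimal. We also do not know whether a different algorithm can remove the factor $\ln\min\{K,N\}$ under arbitrary correlations. Finally, allocating several kinds of budget at once would call for a multidimensional version of Lemma~\ref{lem:exchange}.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:upper}}

\subsection{Proof of Lemma~\ref{lem:exchange}}

Suppose that the conclusion fails. Let $M=\sum_jz_j$, so that $M\ge\sum_i\max P_i\ge7s$. Cut $z_1,\dots,z_l$ into consecutive blocks, closing a block as soon as its sum reaches $s$, and add any remainder to the last block. All block sums lie in $[s,3s)$. Let $Z\subseteq\mathbb Z/M\mathbb Z$ be the set of partial sums at the ends of blocks. Then $M<3s|Z|$. Distinct points of $Z$ are at cyclic distance at least $s$, so the maps $(u,p)\mapsto u+p$ and $(u,p)\mapsto u-p$ are both injective on $Z\times[s]$.

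A nonempty sum $\sum_{i\in I}p_i$ with $p_i\in P_i$ lies in $[M]$. If it led from a point of $Z$ to a point of $Z$, it would equal the total of a nonempty set of blocks, which we have excluded. Hence
\begin{equation}\label{eq:noreturn}
u+\sum_{i\in I}p_i\notin Z\qquad\text{for all }u\in Z,\ I\neq\emptyset,\ p_i\in P_i .
\end{equation}

Order the sets so that $|P_1|\ge\dots\ge|P_m|$. In $\mathbb Z/M\mathbb Z$, define $Y_0=Z$ and $Y_i=Y_{i-1}+(P_i\cup\{0\})$, and put $\delta_i=|Y_i|-|Y_{i-1}|\ge0$. For every $p\in P_i$, the set $Y_i\setminus(Y_{i-1}+p)$ has exactly $\delta_i$ elements.

Fix $i\ge2$. We count the triples $(u,p,q)\in Z\times P_{i-1}\times P_i$ according to the position of $v=u+p-q$.
\begin{itemize}
\item Suppose $v\in Y_{i-1}$. By Eq.~\eqref{eq:noreturn}, $u-q\notin Y_{i-2}$, so $v\in Y_{i-1}\setminus(Y_{i-2}+p)$. Given $p$, the point $v$ determines $(u,q)$. So there are at most $|P_{i-1}|\,\delta_{i-1}$ such triples.
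\item Suppose $v\notin Y_{i-1}$. Then $u+p=v+q$ lies in $Y_{i-1}\subseteq Y_i$ but not in $Y_{i-1}+q$. The point $u+p$ determines $(u,p)$. So there are at most $|P_i|\,\delta_i$ such triples.
\end{itemize}
Therefore $|Z||P_{i-1}||P_i|\le|P_{i-1}|(\delta_{i-1}+\delta_i)$, that is, $|Z||P_i|\le\delta_{i-1}+\delta_i$. Summing over $i\ge2$ gives
\[
|Z|\sum_{i\ge2}|P_i|\le2M<6s|Z| .
\]
Since $|P_1|\le s$, we obtain $\sum_i|P_i|<7s$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:rank}}

Fix an admissible $c$. In this proof, all arms belong to $E$ and ``cost'' refers to $c$. The \emph{sign} of an arm $e$ is that of $d_e$, its \emph{length} is $\ell_e=|d_e|\in[n]$, and its \emph{unit cost} is $\theta_e=c_e/\ell_e$. Two arms are \emph{parallel} if they have the same resource and the same sign. An arm $b$ parallel to $e$ is
\begin{itemize}
\item a \emph{substitute} for $e$ if $\ell_b<2\ell_e$ and $\theta_b\le\theta_e$;
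\item an \emph{upgrade} of $e$ if $\ell_b\ge2\ell_e$ and $\theta_b<\theta_e$.
\end{itemize}
Let $h_e$ be the number of substitutes for $e$. They include $e$ and have distinct lengths, so $1\le h_e<2\ell_e$. If $e$ has an upgrade, let $u(e)$ be the shortest one and let $\sigma_e$ be its length. Otherwise let $\sigma_e=2n$. In both cases $2\ell_e\le\sigma_e\le2n$.

The \emph{class} of $e$ is the integer $\tau\ge0$ with $n2^{-\tau}<\sigma_e\le2n2^{-\tau}$. Arms of class $\tau\ge1$ have an upgrade. The \emph{score} of an arm $e$ of class $\tau$ is $\omega_e=2^{\tau/2}h_e$. We let $\rk$ list the arms of each resource by increasing score, with ties broken arbitrarily.

\paragraph{Step 1: Scores control ranks.}
Let $e,e'$ be parallel arms of the same class $\tau$, with $\ell_e<\ell_{e'}$. We check that one is a substitute for the other. If $\ell_{e'}<2\ell_e$, take the one with the smaller unit cost. If $\ell_{e'}\ge2\ell_e$, note that $\ell_{e'}\le\sigma_{e'}/2\le n2^{-\tau}<\sigma_e$. So $e'$ is not an upgrade of $e$. Hence $\theta_e\le\theta_{e'}$, and $e$ is a substitute for $e'$.

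Among any $q$ parallel arms of one class, the values $h_e$ therefore sum to at least $q+\binom q2$, and one of them exceeds $q/2$. Summing over signs and classes, a resource has at most $2\sum_{\tau\ge0}2w\,2^{-\tau/2}\le14w$ arms of score at most $w$. Thus
\begin{equation}\label{eq:rkscore}
\rk(e)\le14\,\omega_e .
\end{equation}

\paragraph{Step 2: Batches.}
For an integer $s\ge1$, an \emph{$s$-batch} is a set $A$ of arms of one sign, on distinct resources and of lengths at most $s$, with $h(A)\ge68s$. Every $s$-batch has $\ell(A)>34s$. An $s$-batch $G$ with $h(G)\ge70qs$, listed in any order, contains $q$ disjoint consecutive $s$-batches. Indeed, each $h_e$ is less than $2s$, so we may cut greedily.

A \emph{replacement} for a subset $A'$ of a batch is a set of arms of the same sign that lie on distinct resources, all of which are used by $A'$.

\begin{claim}
Let $A$ be an $s$-batch and $\lambda\in\mathbb R$. In each of the two cases below, there are disjoint triples $A_1,\dots,A_m\subseteq A$ and nonempty sets $P_1,\dots,P_m\subseteq[3s]$, with $\sum_i|P_i|\ge21s$, that have the stated property.
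\begin{enumerate}
\item[(a)] Suppose $\theta_e\ge\lambda$ on $A$. Then $\max P_i\le\ell(A_i)$, and for each $p\in P_i$ there is a replacement $B$ for $A_i$ with $\ell(B)=\ell(A_i)-p$ and $c(B)\le c(A_i)-\lambda p$. The last inequality is strict if $\theta_e>\lambda$ on $A$.
\item[(b)] Suppose $\theta_e\le\lambda$ on $A$, and every arm of $A$ has an upgrade of length at most $s$. Then for each $p\in P_i$ there is a replacement $B$ for $A_i$ with $\ell(B)=\ell(A_i)+p$ and $c(B)<c(A_i)+\lambda p$.
\end{enumerate}
\end{claim}

\begin{proof}
Put $\tilde c_e=c_e-\lambda\ell_e=(\theta_e-\lambda)\ell_e$. The required cost inequalities say that $\tilde c(B)\le\tilde c(A_i)$, or that $\tilde c(B)<\tilde c(A_i)$.

Sort $A$ by decreasing $h_e$, with values $h_{(1)}\ge h_{(2)}\ge\cdots$, and form $m=\lfloor|A|/3\rfloor$ consecutive triples. In each triple, mark one arm of largest length and one arm of largest $|\tilde c_e|$, possibly the same. Write the triple as $A_i=\{e,e',e''\}$ with $e$ unmarked. Then
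\begin{equation}\label{eq:pivot}
\ell_e\le\ell_{e'}+\ell_{e''},\qquad|\tilde c_e|\le|\tilde c_{e'}|+|\tilde c_{e''}| .
\end{equation}
We construct one replacement for each substitute $b$ for $e$, and different substitutes give different values of $p$. Hence $|P_i|=h_e\ge h_{(3i)}$, and
\[
3\sum_i|P_i|\ge h(A)-h_{(1)}-h_{(2)}\ge64s .
\]

In case (a), take $B=\{b\}$ and $p=\ell(A_i)-\ell_b$. By Eq.~\eqref{eq:pivot}, $\ell_b<2\ell_e\le\ell(A_i)$, so $1\le p\le\ell(A_i)\le3s$. Since $\tilde c\ge0$ on $A$,
\[
\tilde c_b\le(\theta_e-\lambda)\ell_b\le2\tilde c_e\le\tilde c(A_i).
\]
The middle inequality is strict if $\theta_e>\lambda$.

In case (b), take $B=\{b,u(e'),u(e'')\}$, so that
\[
p=(\ell_b-\ell_e)+(\sigma_{e'}-\ell_{e'})+(\sigma_{e''}-\ell_{e''}).
\]
Each bracket is less than $s$. Also $p\ge\ell_b-\ell_e+\ell_{e'}+\ell_{e''}\ge1$ by Eq.~\eqref{eq:pivot}. Now $\tilde c\le0$ on $A$ and $\tilde c_b\le0$. Moreover $\tilde c_{u(e')}<(\theta_{e'}-\lambda)\sigma_{e'}\le2\tilde c_{e'}$, and likewise for $e''$. Thus $\tilde c(B)<2\tilde c_{e'}+2\tilde c_{e''}\le\tilde c(A_i)$, again by Eq.~\eqref{eq:pivot}.
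\end{proof}

\paragraph{Step 3: Tight deviations are balanced.}
Let $D$ be tight. The lemma is trivial if $|D|=1$, so assume $|D|\ge2$. Choose $e_0\in D$ with $\Delta_{e_0}=\gamma(D)=c(D)$. Admissibility gives two facts:
\begin{enumerate}
\item[(F1)] every deviation has positive cost;
\item[(F2)] every deviation that contains $e_0$ has cost at least $c(D)$.
\end{enumerate}
So $D$ cannot be partitioned into two or more deviations. In particular, some arm of $D$ has step greater than $\xi$. This implies that $d(D)\le\xi<n$, and that $D$ also contains an arm $e$ of negative sign. As $\{e\}$ is a deviation, $D\setminus\{e\}$ is not, and so $d(D)+\ell_e>\xi\ge0$. Hence $|d(D)|<n$.

Fix either sign. Let $G$ be the set of arms of $D\setminus\{e_0\}$ with that sign, and let $G'$ be the set of those with the other sign. We have shown that
\begin{equation}\label{eq:balance}
\ell(G')\ge\ell(G)-2n .
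\end{equation}

\paragraph{Step 4: Exchanges between opposite signs.}
We show that $h(G)<700n$. Suppose not. Then $\ell(G)>350n$, so $G'\ne\emptyset$. Choose $\lambda$ so that $-\lambda$ is a length-weighted median of the unit costs on $G'$. That is, both
\[
G'_{\le}=\{e\in G':\theta_e\le-\lambda\}\qquad\text{and}\qquad G'_{\ge}=\{e\in G':\theta_e\ge-\lambda\}
\]
have total length at least $\ell(G')/2$. One of the sets $\{e\in G:\theta_e\le\lambda\}$ and $\{e\in G:\theta_e>\lambda\}$ has $h$-sum at least $350n$, and so contains five disjoint $n$-batches. Let $A$ be the one of smallest total length. By Eq.~\eqref{eq:balance} and $\ell(A)>34n$,
\begin{equation}\label{eq:supply}
\min\{\ell(G'_\le),\ell(G'_\ge)\}\ge\tfrac52\ell(A)-n\ge2\ell(A).
\end{equation}

Suppose first that $\theta_e\le\lambda$ on $A$. For $e\in A$, let $P_e\subseteq[n]$ be the set of lengths of the substitutes for $e$. Then $\sum_e|P_e|\ge68n$ and $\sum_e\max P_e\le2\ell(A)$. By Eq.~\eqref{eq:supply}, Lemma~\ref{lem:exchange} applies with the lengths of the arms of $G'_\le$ as the $z_j$. It gives substitutes for distinct arms of $A$, and a subset of $G'_\le$, with the same total length $p>0$. Together these arms lie on distinct resources and have total step $0$, so they form a deviation. Its cost is at most $\lambda p-\lambda p=0$, contradicting (F1).

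Suppose instead that $\theta_e>\lambda$ on $A$. Take the sets $P_i\subseteq[3n]$ from part (a) of the Claim. By Eq.~\eqref{eq:supply}, Lemma~\ref{lem:exchange} applies with $3n$ in place of $s$ and the lengths of the arms of $G'_\ge$ as the $z_j$. It gives replacements for some of the triples that shorten them by a total of $p>0$, and a subset of $G'_\ge$ of total length $p$. In $D$, make these replacements and delete this subset. The total step is unchanged and $e_0$ is kept, so the result is a deviation containing $e_0$. The replacements change the cost by less than $-\lambda p$, and the deletion changes it by at most $\lambda p$. This contradicts (F2).

\paragraph{Step 5: Exchanges within one sign.}
Let $G_\tau$ be the set of arms of class $\tau$ in $G$. Suppose that $\tau\ge1$ and $G_\tau\neq\emptyset$, and put $s=\lfloor2n2^{-\tau}\rfloor$. Every arm of $G_\tau$ has length at most $s$ and an upgrade of length at most $s$. We show that $h(G_\tau)<140s$.

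If not, list $G_\tau$ by increasing unit cost. We find two disjoint $s$-batches $A$ and $A'$ and a number $\lambda$ with $\theta_e\le\lambda$ on $A$ and $\theta_e\ge\lambda$ on $A'$. Apply part (b) of the Claim to $A$ and part (a) to $A'$. This gives two families of subsets of $[3s]$, each of total size at least $21s$. Apply Lemma~\ref{lem:exchange} to the family whose maxima have the smaller sum, taking the maxima of the other family as the $z_j$.

We obtain replacements in $A$ that add a total length $p>0$, and replacements in $A'$ that remove the same length. Making all of them in $D$ keeps $e_0$ and the total step. The cost changes by less than $\lambda p-\lambda p=0$, contradicting (F2).

\paragraph{Step 6: Conclusion.}
Steps 4 and 5 give $h(G_\tau)\le700n2^{-\tau}$ for every $\tau\ge0$ and for both signs. By Eq.~\eqref{eq:rkscore} and $\rk(e_0)\le n$,
\[
\sum_{e\in D}\rk(e)\le n+14\cdot2\sum_{\tau\ge0}2^{\tau/2}\cdot700n2^{-\tau}=n+\frac{19600\,n}{1-2^{-1/2}}\le C_0n .
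\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:self}}

Consider the linear program, with one variable for each deviation,
\[
\text{maximize }\sum_Dy_D\gamma(D)\quad\text{subject to}\quad\sum_Dy_D\one_D=x,\quad y\ge0 .
\]
It is feasible by assumption. Its dual is to minimize $\sum_ec_ex_e$ over admissible $c$, and $c^0$ is feasible for the dual. So there are optimal solutions $y$ and $c$, with a common value $V\le\sum_ec^0_ex_e$. By complementary slackness, every $D$ with $y_D>0$ is tight for $c$.

Take $\rk$ from Lemma~\ref{lem:rank} for this $c$, and let $m_e=\min\{K,C_0n/\rk(e)\}$. Every tight $D$ satisfies
\[
\sum_{e\in D}\frac1{m_e}\le\frac{|D|}{K}+\sum_{e\in D}\frac{\rk(e)}{C_0n}\le2 .
\]
Since $\Delta_e\le\gamma(D)$ for $e\in D$, it follows that
\[
\sum_e\frac{x_e\Delta_e}{m_e}=\sum_Dy_D\sum_{e\in D}\frac{\Delta_e}{m_e}\le2V .
\]
By the Cauchy--Schwarz inequality, $(\sum_e\sqrt{x_e})^2\le2V\sum_em_e/\Delta_e$. The rearrangement inequality, applied within each resource, gives $\sum_em_e/\Delta_e\le H$. \qed

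\subsection{The Regret Bound}

Call round $t$ \emph{good} if every arm has been played before it and $|\hat\mu_{e,t-1}-\mu_e|<\rho_{e,t}$ for all $e\in S$. The first condition fails in at most $KN$ rounds. For the second we use the standard estimate, as in~\cite{wang17,zuo}. The choice of $\bm a_t$ depends only on the past. So the successive observations of any one arm form an initial segment of an i.i.d.\ sequence, whatever the dependence between resources. By Hoeffding's inequality, the average of the first $s$ terms differs from the mean by $\sqrt{3\ln t/(2s)}$ or more with probability at most $2t^{-3}$. Taking a union bound over $s<t$ and over arms, and summing over $t$, the expected regret of the rounds that are not good is at most $(1+\pi^2/3)KN\Delta_{\max}$.

Let $D_t$ be the set of arms of $E$ played in round $t$. The index sum of $\bm a_t$ is at least that of $\bm a^*$, and their common arms cancel. So in a good round $t\le T$,
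\[
\Delta_{\bm a_t}\le\sum_{e\in D_t}2\rho_{e,t}\le\sum_{e\in D_t}\sqrt{\frac{6\ln T}{T_{e,t-1}}} .
\]
Let $x_e$ be the number of good rounds up to $T$ in which $e\in E$ is played. The total gap of the good rounds is $R=\sum_ec^0_ex_e$. In the $s$-th good round in which $e$ is played we have $T_{e,t-1}\ge s$, because its first play was not in a good round. By Lemma~\ref{lem:self},
\[
R\le\sum_e\sum_{s=1}^{x_e}\sqrt{\frac{6\ln T}{s}}\le\sqrt{24\ln T}\sum_e\sqrt{x_e}\le\sqrt{48HR\ln T}.
\]
Hence $R\le48H\ln T$ on every sample path, which proves Eq.~\eqref{eq:main}. Finally $H\le C_0K\Psi_n/\Delta_{\min}$, so Eq.~\eqref{eq:cor} follows from Eq.~\eqref{eq:psi}. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We first record how much CUCB-DRA explores. The lemma does not use the spacing of the levels. Write $R_T=\sum_{t\le T}\Delta_{\bm a_t}$.

\begin{lemma}\label{lem:explore}
Consider an instance with a unique optimal allocation and $\Delta_{\min}=\Delta$. Let $F\subseteq E$ and $1\le m\le|F|$. Suppose that every $m$-element subset of $F$ is contained in a deviation of true cost $\Delta$. Then almost surely, for all large $T$, CUCB-DRA satisfies
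\[
R_T\ge\frac{\Delta T}4\qquad\text{or}\qquad\sum_{e\in F}T_{e,T}\ge\frac{3|F|m^2\ln(T/2)}{32\Delta^2}.
\]
\end{lemma}

\begin{proof}
By the law of the iterated logarithm, there is almost surely a finite $W$ such that, for all $s$, the average of the first $s$ observations of each arm is within $W\sqrt{\ln\ln(s+2)/s}$ of its mean. Hence, for all large $t$ and all $e$,
\[
\mu_e+\rho_{e,t}/2\le\bar\mu_{e,t}\le\mu_e+2\rho_{e,t}.
\]
Suppose $R_T<\Delta T/4$. Then $\bm a^*$ is played in more than $3T/4$ of the first $T$ rounds. Let $t>T/2$ be the last of these. The radii of the arms of $\bm a^*$ in round $t$ are $O(\sqrt{\ln T/T})$, so for large $T$ they sum to at most $\Delta/2$. Since $\bm a^*$ maximizes the index sum in round $t$, every deviation $D$ of true cost $\Delta$ has $\sum_{e\in D}\rho_{e,t}/2\le2\Delta$.

Averaging over the $m$-element subsets of $F$, the mean of $\rho_{e,t}$ over $F$ is at most $4\Delta/m$. The lemma follows from $T_{e,T}\ge3\ln t/(2\rho_{e,t}^2)$ and Jensen's inequality.
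\end{proof}

\paragraph{The instance.}
Call resource $1$ the \emph{donor}, call the next $\kappa=\lfloor K/2\rfloor\ge K/3$ resources \emph{active}, and call the remaining $\lceil K/2\rceil-1$ resources \emph{passive}. Let $\bm a^*$ give $n$ units to the donor, nothing to the active resources, and a total of $Q-n$ units to the passive resources. This is possible because $n\le Q\le Kn/2$. Set
\[
\mu_{k,a}=\frac12+\frac a{4n}-g_{k,a},\qquad
g_{k,a}=\begin{cases}
0&\text{if $a=a_k^*$, or if $k$ is active and $a\le r$},\\
\Delta&\text{if $k=1$ and $a<n$},\\
1/4&\text{otherwise}.
\end{cases}
\]
All means lie in $[1/4,3/4]$, and
\[
\Delta_{\bm a}=\frac{Q-\sum_ka_k}{4n}+\sum_kg_{k,a_k}.
\]
An allocation with gap less than $1/(4n)$ is either $\bm a^*$ or arises from $\bm a^*$ by moving units from the donor to active resources, at most $r$ to each. Every such transfer has gap $\Delta$. Thus $\bm a^*$ is the unique optimum and $\Delta_{\min}=\Delta$. The arms of gap $\Delta$ are $\kappa r$ active arms and at most $\kappa r$ arms of the donor.

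In any allocation, the units given to active resources are taken from other resources. Each of those gives up at most $n$ units and has $g_{k,a_k}\ge\Delta$. Hence
\begin{equation}\label{eq:minorant}
\Delta_{\bm a}\ge\frac\Delta n\sum_{k\text{ active}}a_k .
\end{equation}

\paragraph{Part 1.}
For $j\in[r]$, let $F_j=\{(k,j):k\text{ active}\}$ and $m_j=\min\{\kappa,\lfloor n/j\rfloor\}$. Note that $m_j\ge\frac13\min\{K,n/j\}$. The donor can supply any $m_j$ arms of $F_j$, so Lemma~\ref{lem:explore} applies to $(F_j,m_j)$.

We have $1/m_j\le1/\kappa+2j/n$. By Eq.~\eqref{eq:minorant}, every suboptimal allocation therefore satisfies
\[
\sum_{k\text{ active},\ a_k\in[r]}\frac1{m_{a_k}}\le1+\frac{2\Delta_{\bm a}}\Delta\le\frac{3\Delta_{\bm a}}\Delta .
\]
Summing over rounds gives $R_T\ge\frac\Delta3\sum_{j\le r}m_j^{-1}\sum_{e\in F_j}T_{e,T}$. By Lemma~\ref{lem:explore}, almost surely
\[
\liminf_{T\to\infty}\frac{R_T}{\ln T}\ge\frac{\kappa}{32\Delta}\sum_{j\le r}m_j\ge\frac{K\Psi_r}{288\Delta}.
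\]
Fatou's lemma gives the same bound for $\Reg(T)=\E[R_T]$.

\paragraph{Part 2.}
We use the standard change of measure~\cite[Chapters 14--16]{book}. Let $r=n$, and fix an arm $e=(k,j)$ with $k$ active and $j\in[n]$. Form a second instance by raising $\mu_e$ to $\mu_e'=\mu_e+2\Delta\in[1/2,7/8]$. In that instance, $\bm a^*$ has gap at least $\Delta$. The divergence between the two Bernoulli laws is at most $4\Delta^2/(\mu_e'(1-\mu_e'))\le37\Delta^2$.

Let $\mathcal E$ be the event that $\bm a^*$ is played in fewer than $T/2$ of the first $T$ rounds, and let primes refer to the second instance. The chain rule for divergence and the Bretagnolle--Huber inequality give
\[
\frac12\exp\big(-37\Delta^2\,\E[T_{e,T}]\big)\le\mathbb P(\mathcal E)+\mathbb P'(\mathcal E^c)\le\frac{2\big(\Reg(T)+\Reg'(T)\big)}{\Delta T}.
\]
By consistency, $\liminf_T\E[T_{e,T}]/\ln T\ge1/(37\Delta^2)$. Now Eq.~\eqref{eq:minorant} and $\sum_{j\le n}j/n=N/2$ yield
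\[
\liminf_{T\to\infty}\frac{\Reg(T)}{\ln T}\ge\Delta\cdot\kappa\cdot\frac N2\cdot\frac1{37\Delta^2}\ge\frac{KN}{222\Delta}.
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:uneven}}

We embed the disjoint-paths instance of~\cite{kveton15} in the budget constraint. Strict concavity rules out mixtures of paths, as in Behrend's construction~\cite{behrend}.

Let $\phi(a)=\sqrt{a/r}/(4(K-1))$. For $k<K$, set $\mu_{k,a}=\phi(a)$ if $a\le r$, and $\mu_{k,a}=0$ otherwise. For the last resource, set
\[
\mu_{K,(K-1)(r-i)}=\frac34-(K-1)\phi(i)-\Delta\cdot\one\{i>0\},\qquad i=0,\dots,r,
\]
and give its other levels mean $0$.

If resource $K$ is at level $(K-1)(r-i)$, the others share at most $(K-1)i$ units. Since $\phi$ is increasing and strictly concave, the unique best choice gives $i$ units to each of them. Call this allocation $\bm a^{(i)}$. Its value is $3/4-\Delta\cdot\one\{i>0\}$. If resource $K$ is at any other level, the value is at most $1/4$. So every allocation other than $\bm a^{(0)},\dots,\bm a^{(r)}$ has value at most $3/4-\eta$, for some $\eta>0$ that does not depend on $\Delta$. For $\Delta<\min\{\eta,1/4\}$, the unique optimum is $\bm a^{(0)}$ and $\Delta_{\min}=\Delta$.

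For each $i\in[r]$, Lemma~\ref{lem:explore} applies to $F_i=\{(k,i):k<K\}$ with $m=K-1$. A round plays at most $K-1$ arms of $F_1\cup\dots\cup F_r$, and it has gap at least $\Delta$ if it plays any of them. Hence, almost surely,
\[
\liminf_{T\to\infty}\frac{R_T}{\ln T}\ge\frac{\Delta}{K-1}\cdot r\cdot\frac{3(K-1)^3}{32\Delta^2}=\frac{3r(K-1)^2}{32\Delta}.
\]
Fatou's lemma completes the proof. \qed

\end{document}
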